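# Sharp Local Minimax Bounds for Degree-Normalised Individual Coefficients in a Dyadic Link Formation Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the error distribution of a dyadic link formation model is unknown, the individual fixed effects need a location and a scale. Stephan (2024) takes both from the individuals with the smallest and the largest degree, and reports asymptotic normality at the parametric rate. I determine how accurately a coefficient normalised in this way can be estimated. The network is dense, the error CDF is smooth with a positive derivative, and the fixed effects have a density that is continuous on the line and positive exactly on a bounded interval. With logistic errors, the local minimax rate is $\sqrt{\log N/N}$, and I obtain its exact constant. For a Baire-generic density, no estimator is then $\sqrt N$-consistent, even if both distributions are known. If the CDF is logistic on neither half of the index range, the parametric rate returns. The optimal variance then uses only the information about the two extreme individuals that is *not* contained in their degrees. One explicit estimator, which knows neither distribution, attains both bounds.

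## 1 Introduction

Suppose that individuals $i$ and $j$ link with probability $F(\eta_i+\eta_j)$ and that only the network is observed. With $F$ unknown, the coefficients have no natural origin or unit. Stephan (2024) proposes the degree-based minimax (DBMM) normalisation, which assigns zero to the individual with the fewest links and one to the individual with the most. I call these two the *anchors*. Section 6 of that paper argues that the normalised estimates are $\sqrt N$-consistent and asymptotically normal.

The anchors are chosen from the same links that are used to estimate their coefficients. The best connected individual may have an exceptional coefficient, or may be the luckiest of many individuals with slightly smaller ones. Any error in telling these cases apart enters every normalised coefficient. This paper finds the unavoidable part of that error, under the smoothness and support assumptions of Section 2.

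The answer rests on a decomposition $I=\kappa+J$ of the Fisher information about an individual. The part $\kappa$ comes from the number of her links, and the part $J$ from the identity of her partners. I construct populations, arbitrarily close to any given one, in which selection cancels $\kappa$ exactly at both anchors. This has two consequences.

* If $J>0$ at both ends of the support, the local minimax variance contains $1/J$ in place of $1/I$ for each anchor.
* With logistic errors, $J=0$ and the local minimax rate is $\sqrt{\log N/N}$. There are also fixed populations, satisfying the assumptions of Stephan (2024), for which no estimator is $\sqrt N$-consistent. The normality claim for the DBMM normalisation therefore cannot be restored, in its stated generality, by changing the estimator.

I then construct an estimator that attains both bounds, including their constants, without knowledge of $F$.

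For known logistic errors, Chatterjee, Diaconis and Sly (2011) bound the largest estimation error by a multiple of $\sqrt{\log N/N}$. Yan and Xu (2013) and Graham (2017) prove normality for individuals specified in advance. Gao (2020) establishes identification with unknown $F$, and my estimate of $F$ is a sample version of his in-fill argument. Gao (2026) discusses how normalisations can distort inference through the geometry of the parameter space. I know of no earlier lower bound for a normalisation by selected nodes. The role of the logistic distribution here is the reverse of that in Chamberlain (2010), where it is the only error distribution giving positive information about the slope in a two-period binary panel.

The paper also relates to work on the winner's curse. Sackrowitz and Samuel-Cahn (1986) study Bayes and minimax estimation of a selected parameter. Andrews, Kitagawa and McCloskey (2024) and Zrnic and Fithian (2024) construct valid intervals for it. Using a statistic that is independent of the selection statistic is a known device (Rasines and Young, 2023), and Fithian, Sun and Taylor (2014) show that such splitting typically wastes leftover information. What is new here is that, when $J>0$ at both ends, discarding the anchors' degrees is locally minimax, with the exact constant and with $F$ unknown. My lower bound uses the familiar fact that posteriors need no adjustment for selection (Dawid, 1994).

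Section 2 sets out the model and Section 3 proves the lower bound. Section 4 defines the estimator, and Section 5 shows that it attains the bound. Section 6 examines estimators that match degrees, including the logit estimator. Section 7 concludes. The lemmas are proved in the Appendix.

## 2 Model and Assumptions

**Assumption 1: The Population**

* 1.1 The coefficients $\eta_1,\dots,\eta_N$ are independent draws from a density $f$.
* 1.2 The density belongs to $\mathcal D$, the set of densities that are continuous on $\mathbb R$ and positive exactly on $(0,1)$. I equip $\mathcal D$ with the supremum norm.

The unit interval only fixes the units in which results are stated. My estimator does not use it.

**Assumption 2: The Network**

* 2.1 Given the coefficients, the links $g_{ij}=g_{ji}$, $i<j$, are independent Bernoulli variables with means $p_{ij}=F(\eta_i+\eta_j)$.
* 2.2 All links are observed.

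**Assumption 3: The Error Distribution**

* 3.1 The CDF $F$ does not depend on $N$. On a neighbourhood of $[0,2]$ it is three times continuously differentiable, with $F'>0$ and $0<F<1$.

**Notation: Anchors and Target**

Let $d_i=\sum_{j\ne i}g_{ij}$. Sort the individuals by $d_i$, breaking ties by a uniformly random ordering that is part of the data. The first and the last are the anchors $i_0$ and $i_1$. The target is the DBMM-normalised coefficient of individual 1,
$$
\tau=\frac{\eta_1-\eta_{i_0}}{\eta_{i_1}-\eta_{i_0}} .
$$

**Notation: Information**

Put $\sigma=F(1-F)$ and $\lambda=F'/\sigma$, the derivative of the log odds. Define
$$
a(x)=\int F'(x+y)f(y)\,dy,\qquad b(x)=\int \sigma(x+y)f(y)\,dy,
$$
$$
I(x)=\int(\lambda^2\sigma)(x+y)f(y)\,dy,\qquad \kappa(x)=\frac{a(x)^2}{b(x)},
$$
$$
J(x)=I(x)-\kappa(x)=\int\Big(\lambda(x+y)-\frac{a(x)}{b(x)}\Big)^2\sigma(x+y)f(y)\,dy. \tag{1}
$$
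Let $\mathcal E$ be the set of endpoints $e\in\{0,1\}$ for which $\lambda$ is constant on $[e,e+1]$, meaning that $F$ agrees there with a logistic CDF. By (1), $J(e)=0$ if and only if $e\in\mathcal E$.

**Conventions**

I write $\ell=\sqrt{\log N}$, and $\bar\Phi=1-\Phi$ for the standard normal tail. "With high probability" means with probability tending to one. Bounds $O(\cdot)$ and $o(\cdot)$ on random quantities hold with high probability, uniformly over the indices involved.

Let $\xi_i=\sum_{j\ne i}(g_{ij}-p_{ij})$. Hoeffding's inequality gives $\max_i|\xi_i|=O(\ell\sqrt N)$. If $\eta_i>\eta_j$, the expected degree of $i$ exceeds that of $j$ by at least a constant times $N(\eta_i-\eta_j)$. For any population on $[0,1]$, therefore,
$$
\eta_{i_0}=\min_i\eta_i+O(\ell/\sqrt N),\qquad \eta_{i_1}=\max_i\eta_i-O(\ell/\sqrt N). \tag{2}
$$

I also use Cramér's theorem in the form due to Feller (1943). If $S$ is a sum of independent centred variables bounded by one, with variance $v\to\infty$, then for each fixed $C$,
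$$
P(S>z\sqrt v)/\bar\Phi(z)\to1 \tag{3}
$$
uniformly over $0\le z\le C\sqrt{\log v}$ and over the laws of the summands.

## 3 The Cost of the Normalisation

### 3.1 The Lower Bound

Put $\pi_0(x)=1-x$ and $\pi_1(x)=x$. The scale of the optimal error will turn out to be
$$
r_{N,f}(x)=
\begin{cases}
\dfrac1{\sqrt N}\left(\dfrac1{I(x)}+\dfrac{(1-x)^2}{J(0)}+\dfrac{x^2}{J(1)}\right)^{1/2}, & \mathcal E=\emptyset,\\[3ex]
\dfrac12\sqrt{\dfrac{\log N}{N}}\ \displaystyle\sum_{e\in\mathcal E}\frac{\pi_e(x)}{\sqrt{I(e)}}, & \mathcal E\neq\emptyset .
\end{cases}
$$

**Definition 1.** The best coverage at radius $t>0$ is
$$
\beta_N(f,t)=\sup_T P_f\big(|T-\tau|\le t\,r_{N,f}(\eta_1)\big).
$$
The supremum runs over all functions $T$ of the data, including those that depend on $F$ and $f$.

**Theorem 1.** *Let Assumptions 1–3 hold. There is a non-decreasing, right-continuous function $B$ with the following properties.*

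*(i) For every $f\in\mathcal D$ and $t>0$, some sequence $f_N\to f$ in $\mathcal D$ satisfies $\limsup_N\beta_N(f_N,t)\le B(t)$.*

*(ii) For every $f$ in a dense $G_\delta$ subset of $\mathcal D$ and every $t>0$, $\liminf_N\beta_N(f,t)\le B(t)$.*

*If $\mathcal E=\emptyset$, then $B(t)=2\Phi(t)-1$. If $\mathcal E\ne\emptyset$, then $B(t)<1$ for all $t<1$, and $B(t)\to0$ as $t\downarrow0$.*

Part (i) is a local minimax bound. Part (ii) concerns a single population that does not change with $N$.

**Corollary 1.** *Let the errors be logistic. For every $f$ in a dense $G_\delta$ subset of $\mathcal D$ and every $K<\infty$,*
$$
\liminf_{N\to\infty}\ \sup_T P_f\big(\sqrt N\,|T-\tau|\le K\big)=0 .
$$

Indeed, $\sqrt N\min_x r_{N,f}(x)\to\infty$ in this case, so the left side is at most $B(t)$ for every $t>0$.

### 3.2 A Least Favourable Population

Fix $\delta\in(0,1/4)$ and a continuous density $\varphi$, supported in a compact subinterval of $(0,1)$, for which $J(e)>0$ whenever $e\notin\mathcal E$. Until Step 3 of the proof below, the functions $a,b,I,\kappa,J$ and $r=r_{N,\varphi}$ are computed from $\varphi$.

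For $e\in\{0,1\}$, define a coordinate and a window by
$$
s_e(x)=\frac{\sqrt{N\kappa(e)}\,|x-e|}{\ell},\qquad W_e=\{x\in[0,1]:\delta\le s_e(x)\le1-\delta\}.
$$
I add to $\varphi$ a small cluster of outliers in each window:
$$
\varphi_N(x)=(1-\mu_N)\varphi(x)+\sum_{e=0}^1\sqrt{\frac{\kappa(e)}N}\,\exp\Big\{\frac{N\kappa(e)(x-e)^2}2\Big\}\mathbf 1_{W_e}(x). \tag{4}
$$
Here $\mu_N$ is the mass of the clusters. Their height is $O(N^{-\delta/2})$, so $\varphi_N\to\varphi$ uniformly. The expected number of outliers in $W_e$ with coordinate in $ds$ is $\ell\exp(\ell^2s^2/2)\,ds$. Hence
$$
N\mu_N\to\infty,\qquad N\mu_N\le2\ell N^{(1-\delta)/2}. \tag{5}
$$

The exponent in (4) is positive. Outliers further from the endpoint need more luck to become the anchor, and they are more numerous by just the compensating factor. Let $S_\gamma$ be the set of points of $[\delta,1-\delta]$ within $\gamma$ of one of its ends.

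**Lemma 1.** *Under $\varphi_N$, $\eta_{i_e}\in W_e$ with high probability, and*
$$
\limsup_N P\big(s_e(\eta_{i_e})\in S_\gamma\big)\le\rho_\delta(\gamma).
$$
*The bound depends only on $\delta$ and $\gamma$, and $\rho_\delta(\gamma)\to0$ as $\gamma\downarrow0$.*

Divide $[0,1]$ into $\lfloor\sqrt N/\ell\rfloor$ equal intervals. Let $W_*$ be the one containing $\eta_1$, and let $x_*$ be its midpoint. Let $\mathcal H$ be the $\sigma$-field generated by the data, $W_*$, the events $\{\eta_{i_e}\in W_e\}$, and all coefficients except those of $1,i_0,i_1$.

**Lemma 2.** *Under $\varphi_N$, the law of $(\eta_1,\eta_{i_0},\eta_{i_1})$ given $\mathcal H$ is within total variation distance $o_P(1)$ of a product $\nu_*\otimes\nu_0\otimes\nu_1$, where*
$$
\nu_*(x)\propto\exp\{\theta_*x-\tfrac12NI(x_*)(x-x_*)^2\}\mathbf 1_{W_*}(x),
$$
$$
\nu_e(x)\propto\exp\{\theta_ex-\tfrac12NJ(e)(x-e)^2\}\mathbf 1_{W_e}(x),
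$$
*and $\theta_*,\theta_0,\theta_1$ are $\mathcal H$-measurable.*

### 3.3 Proof of Theorem 1

On the product of the three windows,
$$
\tau=\eta_1-(1-x_*)\eta_{i_0}-x_*(\eta_{i_1}-1)+O(\ell^2/N). \tag{6}
$$
With high probability $x_*$ lies in a fixed compact subset of $(0,1)$. The remainder in (6) is then $o(r(x_*))$, and $r(\eta_1)/r(x_*)\to1$. Every estimator $T$ is $\mathcal H$-measurable.

**Step 1: the case $\mathcal E=\emptyset$.** The three factors in Lemma 2 are truncated normal laws. I first show that the truncation is negligible.

Suppose that a normal law with mean $m$ and variance one, conditioned on $[u,u']$, gives mass below $1/2$ to the points within $K\ge1$ of the ends. Then $u+K-1\le m\le u'-K+1$. For if $m<u+K-1$, log-concavity of $\bar\Phi$ bounds the mass above $u+K$ by
$$
\frac{\bar\Phi(u+K-m)}{\bar\Phi(u-m)}\le\frac{\bar\Phi(1)}{\bar\Phi(1-K)}<\frac12,
$$
which is a contradiction. The other end is symmetric. Removing the truncation thus changes the law by at most $2\bar\Phi(K-1)$ in total variation.

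For fixed $C$, the probability that one of the three coefficients lies within $C/\sqrt N$ of an end of its window tends to zero. For the anchors this follows from Lemma 1. For individual 1, the points in question have Lebesgue measure $O(1/\ell)$. The corresponding probabilities given $\mathcal H$ are therefore $o_P(1)$. Since $K$ is arbitrary, all three truncations can be removed at a cost of $o_P(1)$.

The linear part of (6) is then conditionally normal with variance $r(x_*)^2$. An interval of length $2(t+o(1))r(x_*)$ has conditional probability at most $2\Phi(t)-1+o_P(1)$. Taking expectations gives
$$
\limsup_N\sup_TP_{\varphi_N}\big(|T-\tau|\le t\,r(\eta_1)\big)\le2\Phi(t)-1. \tag{7}
$$

**Step 2: the case $\mathcal E\ne\emptyset$.** Choose $\gamma$ with $4\rho_\delta(\gamma)<1$. For $e\in\mathcal E$ we have $J(e)=0$, so under $\nu_e$ the coordinate $s_e$ has density proportional to $\exp(\vartheta_es)$ on $[\delta,1-\delta]$, for some $\vartheta_e$.

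If $|\vartheta_e|\ge1/\gamma$, this density gives $S_\gamma$ mass at least $1-\exp(-1)>1/2$. By Lemma 1 and Markov's inequality, this happens for some $e\in\mathcal E$ with probability at most $4\rho_\delta(\gamma)+o(1)$. Otherwise each of these densities lies between $\exp(-1/\gamma)$ and $2\exp(1/\gamma)$.

Work under the product law, and fix $\eta_1$ and the coefficient of any anchor with $e\notin\mathcal E$. Since $\kappa(e)=I(e)$ on $\mathcal E$, (6) gives
$$
\frac{\tau}{r(x_*)}=\text{constant}+2U+o(1),\qquad U=\sum_{e\in\mathcal E}c_e(2e-1)s_e,
$$
where the $c_e\ge0$ are $\mathcal H$-measurable and sum to one. The event $|T-\tau|\le t\,r(\eta_1)$ confines $U$ to an interval of length $t+o(1)$. I bound the probability of such an interval in two ways.

* Some $c_e$ is at least $1/2$, so the probability is at most $4t\exp(1/\gamma)+o(1)$.
* Consider the event that every $(2e-1)s_e$, $e\in\mathcal E$, is within $\delta$ of its largest possible value, and the analogous event for the smallest values. Each has probability at least $\delta^2\exp(-2/\gamma)$. Values of $U$ on the two events differ by at least $1-4\delta$. If $t<1-4\delta$, the interval misses one of them.

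Hence (7) holds with its right side replaced by
$$
B_{\delta,\gamma}(t)=\min\Big\{4\rho_\delta(\gamma)+4t\exp(1/\gamma),\ \ 1-\big(1-4\rho_\delta(\gamma)\big)\delta^2\exp(-2/\gamma)\mathbf 1\{t<1-4\delta\}\Big\}.
$$
Let $B$ be the infimum over the permitted pairs $(\delta,\gamma)$. An infimum of non-decreasing, right-continuous functions has both properties. Lemma 1 gives $B(0+)=0$ and $B(t)<1$ for $t<1$.

**Step 3: part (i).** Smooth the four jumps of $\varphi_N$ and mix in a very small multiple of $f$. This gives densities in $\mathcal D$ that are within $N^{-2}$ of $\varphi_N$ in $L^1$ and still converge uniformly to $\varphi$. The joint law of coefficients and data changes by at most $1/N$ in total variation. The ratio of the new radius to $r_{N,\varphi}$ tends to one uniformly. By right-continuity, the bounds of Steps 1 and 2 therefore apply to $\beta_N$ along these densities.

Every $f\in\mathcal D$ is a uniform limit of permitted densities $\varphi$. A diagonal argument over $\varphi$ and $(\delta,\gamma)$ proves (i).

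**Step 4: part (ii).** For rational $t>0$ and an integer $n\ge1$, let $\mathcal U_{t,n}$ be the interior of
$$
\{f\in\mathcal D:\ \beta_N(f,t)<B(t)+1/n\text{ for some }N\ge n\}.
$$
Choose $t'>t$ with $B(t')<B(t)+1/(2n)$. By (i), every non-empty open set contains an $f$ with $\beta_N(f,t')<B(t)+1/(2n)$ for some $N\ge n$. For $\tilde f$ close to $f$ we have $t\,r_{N,\tilde f}\le t'r_{N,f}$, and so
$$
\beta_N(\tilde f,t)\le\beta_N(f,t')+N\|\tilde f-f\|_1 .
$$
Thus $f\in\mathcal U_{t,n}$, and $\mathcal U_{t,n}$ is dense.

The set $\mathcal D$ is a $G_\delta$ subset of the complete space of continuous densities vanishing outside $(0,1)$. By Baire's theorem, the intersection of all $\mathcal U_{t,n}$ is a dense $G_\delta$. On it, (ii) holds for rational $t$, and hence for all $t$ by monotonicity and right-continuity. ∎

## 4 Estimation

The estimator groups similar individuals into cells and recovers the error CDF from the link frequencies between cells. It then locates each anchor by the distribution of her links across cells, using weights that are insensitive to her total. Put $h=N^{-3/10}$. If any step is undefined, set $\hat\tau=0$.

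### 4.1 Cells

Let $A$ consist of the last $\lceil N^{7/10}\rceil$ labels. For $j\notin A\cup\{1\}$, let $z_j$ be the fraction of $A$ linked to $j$. Cell $k$ consists of those $j$ with $z_j\in[kh,(k+1)h)$, and $n_k$ is its size.

Call a cell admissible if $n_k\ge Nh/\log N$ and its interval is at distance at least $1/\log N$ from both $\min_jz_j$ and $\max_jz_j$. Retain a longest run of consecutive admissible cells, and let $R$ be their union. From now on, $k$ and $l$ index retained cells.

### 4.2 The Error Distribution

Let $G_{kl}$ be the link frequency between cells $k$ and $l$, or within the cell if $k=l$. Put $q_k=G_{kk}$, with minimum $q_-$ and maximum $q_+$. Let $\hat Q$ be the bilinear interpolant of the values $G_{kl}$ at the nodes $(q_k,q_l)$, clipped to $[q_-,q_+]$. If several $q_k$ coincide, use one of them as the node.

On the multiples of $2^{-\lceil\log_2N\rceil}$ in $[0,2]$, define $\hat H(0)=q_-$, $\hat H(2)=q_+$ and
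$$
\hat H(v)=\begin{cases}\hat Q\big(q_-,\hat H(2v)\big),&0<v\le1,\\ \hat Q\big(\hat H(2v-2),q_+\big),&1<v<2.\end{cases} \tag{8}
$$
The recursion terminates because each step halves the denominator of a non-integer $v$. Extend $\hat H$ by linear interpolation. Let $\hat H^-(p)$ be the smallest minimiser of $|\hat H(v)-p|$ over $[0,2]$, and estimate the position of cell $k$ by $\hat y_k=\hat H^-(q_k)/2$.

### 4.3 The Individual Coefficients

For $i\notin R\cup A$, let $\bar g_{ik}$ be the fraction of cell $k$ linked to $i$. With $k_0$ minimising $|\hat y_k-1/2|$, take the pilot estimate
$$
\tilde x_i=\hat H^-(\bar g_{ik_0})-\hat y_{k_0}.
$$

Let the taper $\omega$ vanish outside $[1/\log N,\,2-1/\log N]$, equal one on $[2/\log N,\,2-2/\log N]$, and be linear in between. Put $\hat v_k=\tilde x_i+\hat y_k$ and $\hat\omega_k=\omega(\hat v_k)$. Cells with $\hat\omega_k=0$ receive weight zero. For the others, define
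$$
\hat H_k=\hat H(\hat v_k),\qquad \hat H_k'=\frac{\hat H(\hat v_k+h)-\hat H_k}h,\qquad\hat\sigma_k=\hat H_k(1-\hat H_k),
$$
$$
\hat w_k=\hat\omega_k\Big(\frac{\hat H_k'}{\hat\sigma_k}-\hat c\Big). \tag{9}
$$
The *plain* weights use $\hat c=0$. The *degree-free* weights use $\hat c=\sum_kn_k\hat\omega_k\hat H_k'\big/\sum_kn_k\hat\omega_k\hat\sigma_k$. Either choice gives an update
$$
\check x_i=\tilde x_i+\frac{\sum_kn_k\hat w_k(\bar g_{ik}-\hat H_k)}{N\hat\Gamma_i},\qquad\hat\Gamma_i=\frac1N\sum_kn_k\hat w_k\hat H_k' . \tag{10}
$$
Write $\hat I_i$ and $\hat J_i$ for $\hat\Gamma_i$ under the plain and the degree-free weights.

For individual 1, let $\hat x_1$ be the plain update. For anchor $i_e$, let $\hat x_{i_e}$ be the degree-free update if $\hat J_{i_e}>(\log N)^{-1/4}$. Otherwise, let it be the plain update minus $(e-\tfrac12)\,\ell\,(N\hat I_{i_e})^{-1/2}$. The estimator is
$$
\hat\tau=\frac{\hat x_1-\hat x_{i_0}}{\hat x_{i_1}-\hat x_{i_0}} .
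$$

## 5 Asymptotic Normality and Attainment of the Bound

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let the coefficients be independent draws from $f_N$, where $f_N\to f$ in $\mathcal D$.*

*(i) If $\mathcal E=\emptyset$, then $(\hat\tau-\tau)/r_{N,f}(\eta_1)$ converges in distribution to a standard normal variable.*

*(ii) If $\mathcal E\ne\emptyset$, then $P\big(|\hat\tau-\tau|\le t\,r_{N,f}(\eta_1)\big)\to1$ for every $t>1$.*

Since $r_{N,f_N}/r_{N,f}\to1$ uniformly, this matches Theorem 1(i). In case (i) the estimator attains $B(t)$ for every $t$. In case (ii), $t=1$ is the exact threshold for coverage tending to one.

### 5.1 Linearisation

Let $\mathcal A$ be the $\sigma$-field generated by the coefficients, the tie-breaking order and the links with an end in $A$. The cells are $\mathcal A$-measurable, and the remaining links are independent given $\mathcal A$.

Let $\eta_-$ and $\eta_+$ be the smallest and largest of the cell averages of the coefficients. The estimator works in the units
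$$
x_i=\frac{\eta_i-\eta_-}{\eta_+-\eta_-},\qquad H(v)=F\big(2\eta_-+(\eta_+-\eta_-)v\big).
$$
This change of units preserves $\tau$, and $p_{ij}=H(x_i+x_j)$. Let $y_k$ be the average of $x_j$ in cell $k$, so that $\min_ky_k=0$ and $\max_ky_k=1$. Lemmas 3 and 4 are stated under the conditions of Theorem 2.

**Lemma 3.** *In probability, $|R|/N\to1$, $\eta_-\to0$, $\eta_+\to1$ and $\eta_{i_e}\to e$. With high probability, the anchors lie outside $R\cup A\cup\{1\}$. Coefficients in the same or adjacent cells differ by $O(h)$, and*
$$
\sup_{[0,2]}|\hat H-H|=O(h^2),\qquad\hat y_k-y_k=O(h^2).
$$

**Lemma 4.** *For either choice in (9), there are bounded $\mathcal A$-measurable weights $w_{ij}$ such that, uniformly over $i\notin R\cup A$ and whenever the update is defined,*
$$
\hat\Gamma_i(\check x_i-x_i)=\frac1N\sum_{j\in R}w_{ij}(g_{ij}-p_{ij})+o(N^{-1/2}). \tag{11}
$$
*Both $\hat\Gamma_i$ and $N^{-1}\sum_{j\in R}w_{ij}^2p_{ij}(1-p_{ij})$ equal $I(\eta_i)+o_P(1)$ for the plain weights and $J(\eta_i)+o_P(1)$ for the degree-free weights. Moreover, again uniformly in $i$,*
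$$
\text{plain: }\sum_{j\in R}\{w_{ij}-\lambda(\eta_i+\eta_j)\}^2=o_P(N),\qquad\text{degree-free: }\sum_{j\in R}w_{ij}p_{ij}(1-p_{ij})=O(Nh).
$$

### 5.2 The Effect of Selection

The next lemma is a variant of Hájek's (1964) limit theorem for rejective sampling. It shows that the degree-free sum remains centred even when the degree is unusually large or small.

**Lemma 5.** *For each $N$, let $X_1,\dots,X_n$ be independent Bernoulli variables whose means $p_j$ are bounded away from zero and one, with $n/N\to1$. Let bounded weights satisfy*
$$
\sum_jw_jp_j(1-p_j)=o(N/\ell),\qquad\frac1N\sum_jw_j^2p_j(1-p_j)\to V\ge0.
$$
*Let $m$ be an integer with $m-\sum_jp_j=O(\ell\sqrt N)$. Given $\sum_jX_j=m$, the sum $N^{-1/2}\sum_jw_j(X_j-p_j)$ is asymptotically normal with mean zero and variance $V$.*

The last lemma measures the anchors' luck, $Z_e=(2e-1)\,\xi_{i_e}\big/\big(\ell\sqrt{Nb(e)}\big)$.

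**Lemma 6.** *(a) Under the conditions of Theorem 2, $-o_P(1)\le Z_e\le1+o_P(1)$.*

*(b) If instead the coefficients have the Beta$(\alpha,\alpha)$ density with $1\le\alpha<2$, then $Z_e\to\sqrt{2-\alpha}$ in probability.*

### 5.3 Proof of Theorem 2

Write $\Delta_i=\hat x_i-x_i$. Once these errors are known to be $o_P(1)$, Lemma 3 and a first-order expansion give
$$
\hat\tau-\tau=\Delta_1-\pi_0(\eta_1)\Delta_{i_0}-\pi_1(\eta_1)\Delta_{i_1}+o_P\big(|\Delta_1|+|\Delta_{i_0}|+|\Delta_{i_1}|\big). \tag{12}
$$

Let $R'$ be the set of individuals outside $R\cup A\cup\{1\}$. Let $\mathcal G$ be generated by $\mathcal A$, all links except those between $R'$ and $R$, and the totals $\sum_{j\in R}g_{ij}$ for $i\in R'$. The degrees in $R'$ are $\mathcal G$-measurable. So are the first and last members of $R'$ in the degree ordering, and with high probability these two are the anchors.

Given $\mathcal G$, the rows $(g_{ij})_{j\in R}$, $i\in R'$, are independent. Each is a vector of independent Bernoulli variables conditioned on its total. All totals are within $O(\ell\sqrt N)$ of their means, and $Nh=o(N/\ell)$. Lemmas 4 and 5 therefore apply. The conditional law of the anchors' two degree-free sums $N^{-1/2}\sum_{j\in R}w_{ij}(g_{ij}-p_{ij})$ converges in probability to that of independent centred normal variables with variances $J(0)$ and $J(1)$.

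The plain sum of individual 1 is $\mathcal G$-measurable. Divided by $\sqrt{I(\eta_1)}$, it is asymptotically standard normal given $\mathcal A$, by Lindeberg's theorem.

*Part (i).* With high probability both anchors receive the degree-free update. By (11), the variables
$$
\sqrt{NI(\eta_1)}\,\Delta_1,\qquad\sqrt{NJ(0)}\,\Delta_{i_0},\qquad\sqrt{NJ(1)}\,\Delta_{i_1}
$$
converge, jointly with $\eta_1$, to standard normal variables that are independent of each other and of $\eta_1$. Now apply (12).

*Part (ii).* The errors of individual 1 and of any anchor with $e\notin\mathcal E$ are $O_P(N^{-1/2})$. Let $e\in\mathcal E$. On the event that $i_e$ receives the degree-free update, (11) bounds its error by $O_P\big((\log N)^{1/4}N^{-1/2}\big)=o_P(\ell/\sqrt N)$.

For the plain update, let $\lambda_e$ be the value of $\lambda$ on $[e,e+1]$, and put $w_{ij}=0$ for $j\notin R$. Apply Hoeffding's inequality to the links outside $A$ given $\mathcal A$, and to the links into $A$ given the coefficients. Uniformly over $i\notin R\cup A$,
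$$
\sum_{j\in R}w_{ij}(g_{ij}-p_{ij})-\lambda_e\xi_i=O\Big(\ell\Big\{\sum_{j\notin A}(w_{ij}-\lambda_e)^2\Big\}^{1/2}+\ell\sqrt{|A|}\Big).
$$
At $i=i_e$ this is $o_P(\ell\sqrt N)$, by Lemmas 3 and 4. Since $I(e)=\lambda_e^2b(e)$, the shifted plain update has error
$$
(2e-1)\big(Z_e-\tfrac12+o_P(1)\big)\frac{\ell}{\sqrt{NI(e)}} .
$$
Lemma 6(a) and (12) now give $|\hat\tau-\tau|\le r_{N,f}(\eta_1)+o_P(\ell/\sqrt N)$. The claim follows because $r_{N,f}(\eta_1)\sqrt N/\ell$ is bounded away from zero in probability. ∎

## 6 Comparison to the Logit Estimator

The benchmark in Stephan (2024) is the estimator that matches the degrees under the true error distribution:
$$
d_i=\sum_{j\ne i}F(\hat\eta_i+\hat\eta_j),\qquad i=1,\dots,N. \tag{13}
$$
With logistic errors this is the logit estimator. For bounded coefficients, it exists with high probability and satisfies $\max_i|\hat\eta_i-\eta_i|=O(\ell/\sqrt N)$ (Chatterjee, Diaconis and Sly, 2011, Theorem 1.3). After the DBMM normalisation, this benchmark misses the parametric rate even in very regular populations.

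**Proposition 1.** *Let Assumptions 2 and 3 hold, and let the coefficients be independent Beta$(\alpha,\alpha)$ draws with $1\le\alpha<2$. Suppose that, with high probability, $\hat\eta$ solves (13) and $\max_i|\hat\eta_i-\eta_i|=O(\ell/\sqrt N)$. Then*
$$
\sqrt{\frac N{\log N}}\left(\frac{\hat\eta_1-\hat\eta_{i_0}}{\hat\eta_{i_1}-\hat\eta_{i_0}}-\tau\right)=\sqrt{2-\alpha}\left(\frac{1-\eta_1}{\sqrt{\kappa(0)}}-\frac{\eta_1}{\sqrt{\kappa(1)}}\right)+o_P(1).
$$

The proof is in the Appendix. For $\alpha>1$ the population belongs to $\mathcal D$. The case $\alpha=1$ with logistic errors is, up to units, the design used to illustrate normality in Stephan (2024). The bias pulls the estimates inwards, which agrees in direction with the flat regression line reported in Section 7.2 of that paper.

Close to the logistic distribution, the parametric rate comes with a large variance. The ratio $J/\kappa$ is the squared coefficient of variation of $\lambda$ under the weights $\sigma f$. If $\lambda$ lies in $[\lambda_-,\lambda_+]$, Kantorovich's inequality gives
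$$
\frac J\kappa\le\frac{(\lambda_+-\lambda_-)^2}{4\lambda_-\lambda_+}.
$$
For the probit model $F(v)=\Phi(v-1)$, the function $\lambda$ lies between $1.595$ and $1.813$ on $[0,2]$. Hence $1/J>240/\kappa$ for every $f\in\mathcal D$. An anchor's optimal variance is then more than 240 times the variance that degree matching gives for an individual specified in advance. For errors this close to logistic, the bias in Proposition 1 will be the smaller problem at realistic sample sizes.

## 7 Conclusion

Under Assumptions 1–3, the local minimax accuracy of a DBMM-normalised coefficient is the same whether or not the error distribution is known. It is limited by the selection of the anchors. The parametric rate is locally uniformly attainable exactly when the error CDF is logistic on neither half of the index range. Otherwise the rate is $\sqrt{\log N/N}$. The constant is exact in both cases.

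These results are asymptotic, and I make no finite-sample claim for the estimator. The lower bound uses the fact that the population density is only required to be continuous. It does not exclude better performance under further restrictions on its tails, and for a fixed generic density it holds along a subsequence of sample sizes.

## 8 Appendix

### 8.1 Proof of Lemma 1

I treat $e=1$, the other case being symmetric. Let $M$ be the number of outliers. By (5), $M/(N\mu_N)\to1$ in probability. With high probability, $M\le N^{1/2-\delta/4}$ and $W_1$ is occupied. The support of $\varphi$ is at a fixed distance from 1, so (2) gives $\eta_{i_1}\in W_1$.

Condition on which individuals are not outliers and on their coefficients. For an outlier $i$, let $D_i$ count her links to non-outliers. The pairs $(\eta_i,D_i)$ are then independent and identically distributed across outliers. Let $m(x)$ and $v(x)$ be the mean and variance of this count for an individual with coefficient $x$. Hoeffding's inequality and a Taylor expansion give, uniformly over $x\in W_1$ and with $s=s_1(x)$,
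$$
m(1)-m(x)=Na(1)(1-x)+O(\ell^2)=\ell s\sqrt{Nb(1)}+O(\ell^2),
$$
$$
v(x)=Nb(1)+O(\ell\sqrt N).
$$
Put $Y_i=\ell\,(D_i-m(1))/\sqrt{Nb(1)}$. For fixed $y\in\mathbb R$, (3) yields, uniformly over $W_1$,
$$
P(Y_i>y\mid\eta_i=x)\sim\bar\Phi\Big(\ell s+\frac y\ell+O\big(\ell^2/\sqrt N\big)\Big)\sim\frac{\exp(-\ell^2s^2/2-sy)}{\sqrt{2\pi}\,\ell s}.
$$
Multiply by the intensity $\ell\exp(\ell^2s^2/2)$ and by $M/(N\mu_N)$. The conditional expected number of outliers in $W_1$ with coordinate in a set $S$ and $Y_i>y$ thus converges in probability to
$$
\Lambda(S,y)=\int_S\frac{\exp(-sy)}{\sqrt{2\pi}\,s}\,ds .
$$

This count is conditionally binomial. The probability that no outlier in $W_1$ has $Y_i>y$ is therefore at most $\exp\{-\Lambda([\delta,1-\delta],y)\}+o(1)$. If some outlier in $W_1$ does, then $Y_{i_1}>y-1$, because $0\le d_i-D_i\le M=o(\sqrt N/\ell)$. The lemma thus holds with
$$
\rho_\delta(\gamma)=\inf_y\Big[\exp\{-\Lambda([\delta,1-\delta],y)\}+\Lambda(S_\gamma,y-1)\Big].
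$$
The first term vanishes as $y\to-\infty$. For fixed $y$, the second vanishes as $\gamma\downarrow0$. ∎

### 8.2 Proof of Lemma 2

With high probability, $1,i_0,i_1$ are distinct, the anchors lie in their windows, and individual 1 is not an outlier. The anchors' labels are functions of the data. On the event that these labels take given values, Bayes' formula therefore applies as it would for fixed labels. The conditional density is proportional to the prior times the likelihood, restricted to $W_*\times W_0\times W_1$.

Let
$$
L_i(x)=\sum_{j\ne i}\big[g_{ij}\log F(x+\eta_j)+(1-g_{ij})\log\{1-F(x+\eta_j)\}\big].
$$
Given $\eta_i$, the derivative $L_i''(\eta_i)$ is a sum of $N-1$ independent bounded terms with mean $-I(\eta_i)+O(\mu_N)$. By Hoeffding's inequality and (5),
$$
L_i''(\eta_i)=-NI(\eta_i)+O(\ell\sqrt N)
$$
simultaneously for all $i$, and hence also for the anchors. In addition, $L_i'''=O(N)$ and $I$ is Lipschitz.

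The three links among $1,i_0,i_1$ contribute a likelihood factor that is constant on the product window up to a factor $1+o(1)$. Omit them from the three functions $L_i$. These functions are then $\mathcal H$-measurable, and their derivatives change by $O(1)$. Expand each around its reference point $x^0$, which is $x_*$, $0$ or $1$ respectively. On the corresponding window,
$$
L_i(x)=L_i(x^0)+L_i'(x^0)(x-x^0)-\tfrac12NI(x^0)(x-x^0)^2+O(\ell^3/\sqrt N).
$$

On $W_e$, the log prior equals a constant plus $\frac12N\kappa(e)(x-e)^2$. This turns $I(e)$ into $J(e)$. On $W_*$, the prior is constant up to a factor $1+o_P(1)$, because $\varphi$ is uniformly continuous and $1/\varphi(\eta_1)=O_P(1)$. The conditional density is thus uniformly within a factor $1+o_P(1)$ of the stated product. ∎

### 8.3 Proof of Lemma 3

*The cells.* The function $D(x)=|A|^{-1}\sum_{j\in A}F(x+\eta_j)$ has a derivative bounded above and away from zero. Hoeffding's inequality gives
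$$
z_j-D(\eta_j)=O(\ell N^{-7/20})=o(h).
$$
Coefficients in the same or adjacent cells therefore differ by $O(h)$.

Fix a small $\varepsilon>0$. A cell whose interval meets $D([\varepsilon,1-\varepsilon])$ contains everyone outside $A\cup\{1\}$ whose coefficient lies in a certain subinterval of $[\varepsilon/2,1-\varepsilon/2]$ with length of order $h$. There $f_N$ is eventually bounded away from zero. The empirical CDF has error $O(\ell/\sqrt N)=o(h)$, by the Dvoretzky–Kiefer–Wolfowitz inequality, so the size of the cell is of order $Nh$. With high probability, some individuals outside $A\cup\{1\}$ have coefficients below $\varepsilon/4$, and some above $1-\varepsilon/4$. All these cells are therefore admissible.

They form a run with length of order $1/h$, whereas any run disjoint from it has length $O(\varepsilon/h)$. They are thus retained. Since $\varepsilon$ is arbitrary, $|R|/N\to1$, $\eta_-\to0$ and $\eta_+\to1$.

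The coefficients in $R$ are at distance at least a constant times $1/\log N$ from both sample extremes. By (2), the anchors are not in $R$, and $\eta_{i_e}\to e$. By exchangeability each anchor's label is uniform, so it lies in $A\cup\{1\}$ with probability $o(1)$.

*The error distribution.* Expand $H(x_i+x_j)$ around $y_k+y_l$ and average over the pairs between cells $k$ and $l$. The linear term vanishes, also when $k=l$. The sampling error is $O(\ell/\min_kn_k)=o(h^2)$. Hence
$$
G_{kl}=H(y_k+y_l)+O(h^2)=Q(q_k,q_l)+O(h^2),
$$
where
$$
Q(p,q)=H\big(\tfrac12H^{-1}(p)+\tfrac12H^{-1}(q)\big).
$$
The function $Q$ has bounded second derivatives and maps $[q_-,q_+]^2$ into $[q_-,q_+]$. The gaps between nodes are $O(h)$, and bilinear interpolation takes convex combinations of node values. It follows that $\sup|\hat Q-Q|=O(h^2)$.

On the dyadic grid put $u(v)=H^{-1}(\hat H(v))-v$. Both $u(0)$ and $u(2)$ are $O(h^2)$. By (8), every other $u(v)$ equals half of $u$ at another grid point, plus $O(h^2)$. Thus
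$$
\max|u|\le\tfrac12\max|u|+O(h^2),
$$
and $\max|u|=O(h^2)$. The grid has mesh at most $1/N$, so $\sup|\hat H-H|=O(h^2)$.

Finally, the definition of $\hat H^-$ and the lower bound on $H'$ give
$$
|\hat H^-(p)-v|=O\big(|p-H(v)|+h^2\big)\qquad\text{for }v\in[0,2]. \tag{14}
$$
Taking $p=q_k$ and $v=2y_k$ completes the proof. ∎

### 8.4 Proof of Lemma 4

Let $S_{ik}$ be the sum of $g_{ij}-p_{ij}$ over cell $k$, and put $v_k=x_i+y_k$. Then
$$
\bar g_{ik}=H(v_k)+S_{ik}/n_k+O(h^2),\qquad S_{ik}=O(\ell\sqrt{n_k}).
$$
In particular $S_{ik}/n_k=o(h)$. With high probability $v_{k_0}\in[0.4,1.6]$ for all $i$, so (14) gives $\tilde x_i-x_i=O(h)$. For cells with $\hat\omega_k>0$, Lemma 3 then yields $\hat H_k'=H'(v_k)+O(h)$ and
$$
\bar g_{ik}-\hat H_k=S_{ik}/n_k-\hat H_k'(\tilde x_i-x_i)+O(h^2).
$$
Substitution into (10) gives
$$
\hat\Gamma_i(\check x_i-x_i)=\frac1N\sum_k\hat w_kS_{ik}+O(h^2),
$$
and $h^2=o(N^{-1/2})$.

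Define $w_k$ and its constant $c$ as in (9), but with $\omega(v_k)$, $H'(v_k)$ and $\sigma_k=H(v_k)\{1-H(v_k)\}$ in place of their estimates. Put $w_{ij}=w_k$ for $j$ in cell $k$. These weights are bounded and $\mathcal A$-measurable. The taper has Lipschitz constant $\log N$, so $\hat w_k-w_k=O(h\log N)$. There are $O(1/h)$ cells, so the Cauchy–Schwarz inequality gives $\sum_k|S_{ik}|=O(\ell\sqrt{N/h})$. Replacing $\hat w_k$ by $w_k$ therefore costs $O(\ell^3\sqrt{h/N})=o(N^{-1/2})$. This proves (11).

The degree-free weights satisfy $\sum_kn_kw_k\sigma_k=0$ exactly. Within cell $k$ we have $p_{ij}(1-p_{ij})=\sigma_k+O(h)$, which gives the bound $O(Nh)$.

For the remaining claims, note that the change of units tends to the identity. For fixed $\varepsilon>0$, with high probability every $j\notin A\cup\{1\}$ with $\eta_j\in[\varepsilon,1-\varepsilon]$ lies in a retained cell with $\omega(v_k)=1$, whatever $i$ is. Averages over $j$ of Lipschitz functions of $\eta_i+\eta_j$ converge to their integrals against $f$, uniformly in $\eta_i$. Hence the degree-free constant is $c=a(\eta_i)/b(\eta_i)+o_P(1)$, and for both choices
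$$
\frac1N\sum_{j\in R}\{w_{ij}-\lambda(\eta_i+\eta_j)+c\}^2=o_P(1).
$$
The limits of $\hat\Gamma_i$ and of the variance are the integrals of $(\lambda-c)\lambda\sigma$ and $(\lambda-c)^2\sigma$. Both equal $I(\eta_i)$ when $c=0$, and both equal $J(\eta_i)$ when $c=a(\eta_i)/b(\eta_i)$. ∎

### 8.5 Proof of Lemma 5

Add a common constant $\theta$ to all log odds, chosen so that the new means $\tilde p_j$ sum to $m$. This leaves the conditional law unchanged, and $\theta=O(\ell/\sqrt N)$. Moreover,
$$
\sum_jw_j(\tilde p_j-p_j)=\theta\sum_jw_jp_j(1-p_j)+O(N\theta^2)=o(\sqrt N).
$$
I may therefore centre at $\tilde p_j$ and work under the new means. Put
$$
\psi(u,t)=\prod_jE\exp\big\{\mathrm i(u+tw_j)(X_j-\tilde p_j)/\sqrt N\big\}.
$$
By Fourier inversion, the conditional characteristic function at $t$ is $\int\psi(u,t)\,du\big/\int\psi(u,0)\,du$, with both integrals over $|u|\le\pi\sqrt N$.

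Pass to any subsequence along which $N^{-1}\sum_jp_j(1-p_j)$ converges, say to $b>0$. A Taylor expansion gives $\psi(u,t)\to\exp(-bu^2/2-Vt^2/2)$, the cross term vanishing by assumption. For $|z|\le3\pi/2$ and some $c>0$,
$$
|E\exp(\mathrm izX_j)|^2=1-4\tilde p_j(1-\tilde p_j)\sin^2(z/2)\le\exp(-cz^2).
$$
For fixed $t$ and large $N$, the integrands are thus bounded by $C\exp(-c'u^2)$ with $c'>0$. By dominated convergence, the ratio tends to $\exp(-Vt^2/2)$. ∎

### 8.6 Proof of Lemma 6

I treat $e=1$, and put $\alpha=1$ in case (a).

By (2), the anchor is among those whose coefficient is within $O(\ell/\sqrt N)$ of the largest. There are at most $N^{1-\alpha/2+o(1)}$ such candidates. In case (a), this follows from the boundedness of $f_N$ and the Dvoretzky–Kiefer–Wolfowitz inequality. In case (b), it follows from $P(\eta_i>1-u)\asymp u^\alpha$, which also shows that the largest coefficient exceeds $1-N^{-1/2}$ with high probability.

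Given the coefficients, each candidate's $\xi_i$ has variance $N\{b(1)+o_P(1)\}$. By Bernstein's inequality, it exceeds $u\ell\sqrt{Nb(1)}$ with probability at most $N^{-u^2/2+o_P(1)}$. A union bound gives $Z_1\le\sqrt{2-\alpha}+o_P(1)$.

For the lower bound in (a), let $i^*$ have the largest coefficient. She has the largest expected degree, and $d_{i_1}\ge d_{i^*}$. Hence $\xi_{i_1}\ge\xi_{i^*}$, and $\xi_{i^*}=O_P(\sqrt N)$.

For (b), consider the group with coefficients above $1-N^{-1/2}$. Its size is of order $N^{1-\alpha/2}$, which is $O(\sqrt N)$. Its members' centred numbers of links to non-members are conditionally independent and differ from $\xi_i$ by $O(\sqrt N)$. By (3), each exceeds $u\ell\sqrt{Nb(1)}$ with probability $N^{-u^2/2+o_P(1)}$. If $0<u<\sqrt{2-\alpha}$, some member does so with high probability. The anchor's degree is at least that member's, and her expected degree is larger by at most $O(\sqrt N)$. Thus $Z_1\ge u-o_P(1)$. ∎

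### 8.7 Proof of Proposition 1

Put $F'_{ij}=F'(\eta_i+\eta_j)$ and $u_i=\xi_i/\sum_{j\ne i}F'_{ij}$, and write $\hat\eta_i-\eta_i=u_i+\zeta_i$. Expanding (13) gives
$$
\sum_{j\ne i}F'_{ij}(\zeta_i+\zeta_j)=-\sum_{j\ne i}F'_{ij}u_j+O(\ell^2).
$$
Given the coefficients, the sum on the right combines $O(N^2)$ independent centred links with weights $O(1/N)$. It is $O(\ell)$ uniformly in $i$, so the left side is $O(\ell^2)$.

Multiply by $\zeta_i$ and sum over $i$. Since $\sum_{i<j}(\zeta_i+\zeta_j)^2\ge(N-2)\|\zeta\|_2^2$, we obtain $\|\zeta\|_2=O(\ell^2/\sqrt N)$, and hence $\|\zeta\|_1=O(\ell^2)$. The $i$th equation then gives $\zeta_i=O(\ell^2/N)$. Consequently,
$$
\hat\eta_i-\eta_i=\frac{\xi_i}{Na(\eta_i)}+o_P(\ell/\sqrt N)
$$
uniformly in $i$.

For individual 1 this error is $o_P(\ell/\sqrt N)$. For anchor $i_e$, Lemma 6(b) shows that it equals $(2e-1)\{\sqrt{2-\alpha}+o_P(1)\}\,\ell/\sqrt{N\kappa(e)}$. Expanding the ratio as in (12) gives the result. ∎
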